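# Ridges, Funnels, and the Bouncy Particle Sampler: Optimal Polynomial Order for Targets of Algebraic Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler which moves at unit speed cannot converge faster than the tail of its target $\pi$ decays. We prove that the Bouncy Particle sampler, with refresh rate comparable to $1/(1+|x|)$, attains this limit on every positive $C^1$ semialgebraic density on $\mathbf R^d$: from almost every starting point, its total variation distance at time $t$ is comparable to $\pi(|x|>t)$. No symmetry, convexity or gradient bound is assumed. The polynomial order is likewise optimal on a wider class of targets, which includes Neal's funnel and logistic regression with Student or horseshoe priors. The Zig-Zag process lacks this property. The class contains planar targets on which the order, averaged over starting points, is any given positive integer for the Bouncy Particle sampler but less than one for Zig-Zag.

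## 1. Introduction.

Piecewise-deterministic samplers, such as the Bouncy Particle sampler [6] and the Zig-Zag process [3], are designed in the hope that they will cover a distance $R$ in time of order $R$ rather than $R^2$. Heavy-tailed targets put this hope to a precise test. A unit-speed process started at $x$ misses, at time $t$, all the mass outside the ball of radius $|x|+t$. Its polynomial order of convergence is therefore at most the tail index
$$r:=\sup\{a:\mathbf E_\pi|X|^a<\infty\}.$$
For comparison, Langevin dynamics on a Student target has the diffusive rate $t^{-r/2}$; see [7], and see [15] for general limits on non-reversible acceleration.

In one dimension, the order $r$ is attained on Student-like targets [25, 22]. In higher dimensions, Roberts and Rosenthal [22] proposed the refresh rate $s/|x|$, which makes the Bouncy Particle sampler self-similar in the tails. For spherically symmetric Student tails, with $d$ large and $r>(2\pi-1)d$, they obtained an order of roughly a constant times $(r+d)/\sqrt d$. The hypocoercive bounds of [1] cover other targets, but they require a refresh rate bounded below and do not reach the order $r$.

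Heavy-tailed posteriors are rarely close to spherical. Their mass typically escapes along ridges, which may bend, branch and become thinner, and on which the gradient of $\log\pi$ does not decay. The sampler then has no evident self-similarity. We show that it is nevertheless optimal whenever the target is built from algebraic functions.

Throughout, $\pi=e^{-U}$ with $U\in C^1(\mathbf R^d)$ and $d\ge1$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The Bouncy Particle sampler has state $z=(x,v)$ with $|v|=1$, and $x$ moves with velocity $v$. At rate $(v\cdot\nabla U(x))^+$, the velocity is reflected to $v^*=v-2(v\cdot n)n$, where $n=\nabla U/|\nabla U|$ (any unit vector if $\nabla U=0$). At rate $\gamma(x)$, it is redrawn from the uniform distribution $\Psi$ on the sphere. The stationary distribution is $\mu=\pi\times\Psi$. We use the refresh rule of [22], capped near the origin: $\gamma$ is continuous, and
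$$s_1/\langle x\rangle\le\gamma(x)\le s_2/\langle x\rangle\qquad\text{for some }s_1,s_2>0.\tag{1}$$

Our main result (Theorem 9 and Corollary 10) shows that under (1), for every positive $C^1$ semialgebraic density and almost every $z$,
$$\|P^t(z,\cdot)-\mu\|_{TV}\ \asymp\ \pi(|x|>t),\qquad t\to\infty .$$
The polynomial order from almost every $z$ is exactly $r$ for all *targets of algebraic type*. This larger class allows Gaussian, logistic and probit factors, and scale parameters sampled on the log scale, subject to a small moment condition. Our constants depend on the target and are not explicit. The result is sensitive to the choice of velocity jump: it fails for Zig-Zag, and it fails if reflection is replaced by reversal (Theorem 11).

The proof has two parts. First, we show that a drift condition need only hold on average over the velocity, so that it becomes a condition on a vector field in position space. This part borrows the modified $L^2$ norm of hypocoercivity [12] and the truncation used with weak Poincaré inequalities [23]. Second, and mainly, we show that every target of algebraic type has a suitable vector field (Theorem 4). It is a nonlinear dilation which follows all the ridges at once, and it replaces the scaling symmetry in [22]. Lipschitz vector fields adapted to singular sets go back to Mostowski [18] and Parusiński [21], but we must also control the divergence. A by-product is a weighted Poincaré inequality for the whole class (Corollary 6).

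Section 2 defines the targets and gives examples. Section 3 reduces convergence rates to hitting probabilities. Section 4 states the dilation theorem, and Section 5 turns it into a generator bound. Section 6 deduces the convergence rates, and Section 7 treats the other samplers. The construction of the dilation is left to Section 8.

## 2. Targets of Algebraic Type.

We write $c,C$ for positive constants which may change from line to line.

Fix a set $I\subseteq\{1,\dots,d\}$, possibly empty, of coordinates which are on the log scale. Put $\xi_i=e^{x_i}$ for $i\in I$, and $\xi_i=x_i$ otherwise. Call a function of $x$ *tame* if it is a globally subanalytic function of $\xi$ (see [9, 13]). All semialgebraic functions of $\xi$ are tame, in particular those built from arithmetic operations and roots. Let
$$N(x)=3+\sum_{i\notin I}x_i^2+\sum_{i\in I}(e^{x_i}+e^{-x_i}),\qquad \ell=\log N .$$
Globally subanalytic functions are analytic off a closed null set, and are stable under derivatives and finite-valued suprema over subanalytic families. In one variable they have convergent Puiseux expansions at infinity. Taking suprema over the compact sets $\{N\le t\}$, we see that every positive $C^1$ tame function $F$ satisfies
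$$F+1/F+|\nabla F|\le N^C.\tag{2}$$

We say that $\pi=e^{-U}$ is of *algebraic type* if the following three conditions hold.

**(A1)** $U=\sum_{k=1}^m\varphi_k(\log F_k)$, where the $F_k$ are positive $C^1$ tame functions on $\mathbf R^d$, and $\varphi_k\in C^1(\mathbf R)$.

**(A2)** For each $k$, and separately as $u\to+\infty$ and as $u\to-\infty$, one of three things happens: $\varphi_k'(u)$ has a finite limit; or $\varphi_k'(u)/u$ has a finite positive limit; or $\operatorname{sign}(u)\varphi_k'(u)e^{-b|u|}$ has a finite positive limit for some $b>0$.

**(A3)** $\pi(N^\alpha)<\infty$ for some $\alpha>0$.

Corollary 10 shows that all positive $C^1$ semialgebraic densities qualify. More generally, let $g$ be $C^1$ and tame. Then (A1) and (A2) permit the following factors in $\pi$:

- $g^a$ for $g>0$ and real $a$, with $\varphi$ linear;
- $e^{-(\log g)^2}$ for $g>0$, with $\varphi$ quadratic;
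- $e^{-g}$ for $g\ge0$, with $F=1+g$ and $\varphi(u)=e^u-1$;
- logistic and probit factors in $g$, with $F=g+\sqrt{1+g^2}$, so that $g=\sinh\log F$.

Thus Neal's funnel [19] is of algebraic type. So is the posterior of any logistic or probit regression with Student priors, or with horseshoe priors whose scales are sampled on the log scale. In these regressions (A3) is inherited from the prior, since the likelihood is bounded.

Another example is the robust regression posterior $\pi(x)\propto\prod_i\langle y_i-a_i\cdot x\rangle^{-\alpha_i}$ with $\alpha_i>0$, when it is proper. By power counting [26], its tail index is the minimum of $\sum_{i:\,a_i\not\perp L}\alpha_i-\dim L$ over the non-zero subspaces $L\subseteq\mathbf R^d$.

## 3. Convergence Rates from Hitting Probabilities.

As in [22], let $\|\nu\|_f=\sup_{|g|\le f}|\nu(g)|$, and let $\|\nu\|_{TV}$ be the case $f=1$. For $p>0$, define
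$$\beta(t)=\int\|P^t(z,\cdot)-\mu\|_{TV}\,\mu(dz),\qquad T_p(t)=\mathbf E_\pi\min\{1,(\langle X\rangle/t)^p\}.$$
The function $T_p$ is non-increasing, and $T_p(t/k)\le k^pT_p(t)$ for $k\ge1$. For $t\ge1$, it dominates both $\pi(|x|>t)$ and $t^{-p}$.

**Lemma 1.** *Suppose $h:[0,\infty)\to[0,2]$ satisfies $h(t+s)\le\theta h(t)+CT_p(s)$ for all $t\ge0$ and $s\ge s_0>0$, where $0<\theta<1$. Then $h\le C'T_p$ for some $C'$.*

**Proof.** Choose $k\in\mathbf N$ with $\theta^k\le2^{-p-1}$. For $t\ge ks_0$, taking $k$ steps of length $t/k$ gives $h(2t)\le\theta^kh(t)+CT_p(t)$. Hence $\varrho=h/T_p$ satisfies $\varrho(2t)\le\varrho(t)/2+C$. Since $\varrho$ is bounded on $(0,2ks_0]$, it is bounded. ∎

The next lemma is standard (cf. [11, Lemma 2]). For a closed ball $B$ centred at $0$, let $\hat B=\{(x,v):x\in B\}$.

**Lemma 2.** *Under (1), for each such $B$ there are $t_0,\epsilon_0>0$ with $P^{t_0}(z,\cdot)\ge\epsilon_0\,\mu(\cdot\mid\hat B)$ for all $z\in\hat B$.*

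**Proof.** Let $B$ have radius $\rho$, and put $t_0=20(\rho+1)$. Consider paths with no reflection and exactly two refreshes, at times $t_1\le1$ and $t_2>t_1$, with new velocities $v_1,v_2$. These four variables have joint density bounded below. So, for fixed $t_1$ and $v_2$, the vector $w=(t_2-t_1)v_1$ has density bounded below on $\{|w|\le t_0-1\}$.

The path ends at $x'\in B$ when $w-|w|v_2=b$, where $b=x'-x-t_1v-(t_0-t_1)v_2$. Since $|b+t_0v_2|\le t_0/10$, this equation has a solution with $|w|=|b|^2/(2|b\cdot v_2|)\le t_0-1$. The endpoint is a 2-Lipschitz function of $w$, so its law dominates a multiple of Lebesgue measure on $B$. Now integrate over $t_1$ and $v_2$. ∎

**Proposition 3.** *Assume (1), and let $\tau_B$ be the hitting time of $\hat B$. Suppose that for some $B$ and all $t>0$,*
$$\mu\{z:\mathbf P_z(\tau_B>t)>1/2\}\le CT_p(t).\tag{3}$$
*Then $\beta\le C'T_p$, and $\|P^t(z,\cdot)-\mu\|_{TV}=O(T_p(t))$ for $\mu$-almost every $z$.*

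**Proof.** Condition (3) passes to larger balls, so assume $\pi(B)\ge3/4$. Let $\nu=\mu(\cdot\mid\hat B)$. By stationarity, $\nu P^s(\hat B)\ge1/2$ for every $s$. Lemma 2 then gives $P^s(z,\cdot)\ge\frac12\epsilon_0^2\nu$ for $z\in\hat B$ and $s\ge2t_0$.

Let $s\ge4t_0$, and let $A=\{z:\mathbf P_z(\tau_B\le s/2)\ge1/2\}$, so that $\mu(A^c)\le CT_p(s)$. By the strong Markov property, $P^s(z,\cdot)\ge\epsilon_1\nu$ on $A$, where $\epsilon_1=\epsilon_0^2/4$. For any probability measure $\nu_1$, applying this to the positive and negative parts of $\nu_1-\mu$ gives
$$\|\nu_1P^s-\mu\|_{TV}\le(1-\epsilon_1)\|\nu_1-\mu\|_{TV}+2\nu_1(A^c)+2\mu(A^c).$$
Take $\nu_1=P^t(z,\cdot)$ and integrate against $\mu$. Then $\beta(t+s)\le(1-\epsilon_1)\beta(t)+CT_p(s)$, and Lemma 1 gives the first claim.

For the second claim we use splitting [20]. Define the sub-Markov kernel $Q(z,\cdot)=P^{t_0}(z,\cdot)-\epsilon_0\mathbf 1_{\hat B}(z)\nu$, and put $q_j=\mu Q^j1$. We have $\mu Q^j\le\mu$ and $Q^{k+1}1\le1-\epsilon_0P^{kt_0}(\cdot,\hat B)$. Moreover, $P^{kt_0}(z,\hat B)\ge1/2$ outside a set of $\mu$-measure at most $2\beta(kt_0)$. Thus
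$$q_{j+k+1}\le(1-\epsilon_0/2)q_j+2\beta(kt_0),$$
and Lemma 1, applied to $q_{\lfloor t\rfloor}$, gives $q_j\le CT_p(j)$.

Since $\mu=\mu Q+\epsilon_0\pi(B)\nu$, we have $\epsilon_0\pi(B)\sum_{k=j}^{2j-1}\nu Q^k1\le q_j$. Hence $\nu Q^{2j}1\le CT_p(j)/j$. Dividing by $T_p(j)$ and summing over $j=1,2,4,\dots$ shows that $Q^j1(z)=O(T_p(j))$ for $\nu$-almost every $z$. Decomposing at the first regeneration gives
$$\|P^{2jt_0}(z,\cdot)-\mu\|_{TV}\le2Q^j1(z)+\|\nu P^{jt_0}-\mu\|_{TV}\le2Q^j1(z)+\tfrac43\beta(jt_0).$$
The distance to $\mu$ is non-increasing in time, and $B$ can be taken arbitrarily large, so the claim follows. ∎

## 4. A Dilation Field.

For a vector field $Y$, write $\operatorname{div}_\pi Y=\operatorname{div}Y-Y\cdot\nabla U$. We need a field of moderate gradient for which $\operatorname{div}_\pi Y$ is negative at infinity.

On a spherical Student target, $Y(x)=x$ will do. On a product of many Student densities it fails, because it pushes mass off the ridges along the axes. There the right field is $Y_i\approx x_i\log\langle x_i\rangle$, whose flow raises each large coordinate to a power. The following theorem, proved in Section 8, does the same for any finite family of tame functions simultaneously.

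**Theorem 4.** *Let $\mathcal F$ be a finite family of positive $C^1$ tame functions on $\mathbf R^d$. There are a smooth vector field $Y$ and a constant $K$ such that, at every $x$:*

*(a) $|Y\cdot\nabla\log F-\log F|\le K$ for all $F\in\mathcal F$;*

*(b) $\|\nabla Y\|\le K\ell$;*

*(c) $\operatorname{div}Y\le\log\operatorname{vol}S(x)+K$, where*
$$S(x)=\{x':|\log F(x')-\log F(x)|\le K\text{ for all }F\in\mathcal F\}.$$

Enlarging $\mathcal F$ only strengthens the conclusion. We therefore always assume that $\mathcal F$ contains
$$N,\qquad e^{x_i}\ \ (i\in I),\qquad x_i+\langle x_i\rangle\ \ (i\notin I).\tag{4}$$

**Corollary 5.** *If $\pi$ is of algebraic type and $\mathcal F$ contains the $F_k$, then*
$$|Y|\le C\langle x\rangle\log(e\langle x\rangle),\qquad x\cdot Y\ge-C\langle x\rangle^2,\qquad\operatorname{div}_\pi Y\le C-c\,\ell .$$

**Proof.** By (a) and (4), $Y_i=x_i+O(1)$ for $i\in I$, and $Y_i=\langle x_i\rangle(\operatorname{arsinh}x_i+O(1))$ otherwise. This gives the first two bounds.

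Let $\eta>0$. In each case of (A2) we have
$$(u+a)\varphi_k'(u)\ge\varphi_k(u+a')-\eta|u|-C_\eta\qquad\text{for all }u\text{ and all }|a|,|a'|\le K .$$
Indeed, in the first case the two terms involving $\varphi_k$ differ by $o(|u|)$. In the other two cases they tend to infinity, and their ratio tends to $2$ or to $\infty$.

By (2), $|\log F_k|\le C\ell$. So (a) gives $Y\cdot\nabla U\ge\sup_{S(x)}U-C\eta\ell-C_\eta$, and then (c) gives
$$\operatorname{div}_\pi Y\le\log\pi(S(x))+C\eta\ell+C_\eta .$$
Finally, $N\ge e^{-K}N(x)$ on $S(x)$, so $\pi(S(x))\le CN(x)^{-\alpha}$ by (A3). Take $\eta$ small. ∎

Before returning to the sampler, we record a consequence of independent interest.

**Corollary 6.** *For every $\pi$ of algebraic type, there is $C$ such that $\operatorname{Var}_\pi(f)\le C\,\pi(\langle x\rangle^2|\nabla f|^2)$ for all bounded $C^1$ functions $f$.*

**Proof.** Put $X=Y/\ell$. Since $Y\cdot\nabla\ell=\ell+O(1)$, we have $|X|\le C\langle x\rangle$ and $\operatorname{div}_\pi X\le-c+C\mathbf 1_B$ for some ball $B$. For compactly supported $f$, we have $\pi(f^2\operatorname{div}_\pi X)=-2\pi(fX\cdot\nabla f)$, whence
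$$\pi(f^2)\le C\pi(f^2\mathbf 1_B)+C\pi(\langle x\rangle^2|\nabla f|^2).$$
This extends to bounded $f$ by using cutoffs $\chi(x/R)$ with $R\to\infty$. Subtract from $f$ its mean on $B$, and apply the Poincaré inequality on $B$. ∎

Such inequalities were known for convex measures [5, 8], and inequalities of this kind underlie the analysis of tempered samplers in [17]. For Poincaré inequalities on bounded subanalytic domains, see [24].

## 5. Generator Bounds.

Consider any process with bounded velocities and generator $\mathcal A=v\cdot\nabla_x+\mathcal J$, where $\mathcal Jf(z)=\int(f(z')-f(z))J(z,dz')$. We assume that the jumps change only the velocity and have locally bounded rate. Put $\Gamma(f)(z)=\int(f(z')-f(z))^2J(z,dz')$, and let $\mathcal A^*$ be the formal adjoint in $L^2(\mu)$.

For the Bouncy Particle sampler, writing $\Pi$ for the average over $v\sim\Psi$,
$$\mathcal A^*W=-v\cdot\nabla_xW+(v\cdot\nabla U)^-\,[W(x,v^*)-W(x,v)]+\gamma\,[\Pi W-W].\tag{5}$$

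**Lemma 7.** *Let $f_t(z)$ and $g_t(z)$ be bounded and measurable. Suppose that for each $(x,v)$, the map $t\mapsto f_t(x-tv,v)$ is absolutely continuous with derivative $(\mathcal Jf_t+g_t)(x-tv,v)$. Then for compactly supported $C^1$ functions $W$, the map $t\mapsto\mu(Wf_t^2)$ is absolutely continuous, and*
$$\frac d{dt}\mu(Wf_t^2)=\mu\big(f_t^2\,\mathcal A^*W-W\,\Gamma(f_t)+2Wf_tg_t\big).$$

**Proof.** Write $\mu(Wf_t^2)=\iint(\pi Wf_t^2)(x-tv,v)\,dx\,\Psi(dv)$. On bounded time intervals, the integrand has compact support and a bounded time derivative. Differentiate under the integral, and use $2f\mathcal Jf=\mathcal J(f^2)-\Gamma(f)$. ∎

**Proposition 8.** *Let $\pi$ be of algebraic type, and assume (1). There is a ball $B$ such that $f_t(z)=\mathbf E_z\exp(-\int_0^t\mathbf 1_B(X_s)\,ds)$ satisfies $\mu(f_t^2)\le C_pT_p(t)$ for all $p>0$ and $t>0$.*

**Proof.** Conditioning on the first jump shows that Lemma 7 applies with $g_t=-\mathbf 1_Bf_t$.

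Fix $p$, let $R\ge2$, and let $\epsilon>0$ be a small constant, chosen below independently of $R$. With $Y$ as in Corollary 5, put
$$Z=\frac{\epsilon\,Y}{\langle x\rangle\log R},\qquad a=\frac{c_0\,\epsilon\,\ell}{\langle x\rangle\log R}.$$
By Theorem 4(b) and Corollary 5, there are $c_0$, $C$ and a ball $B$, all independent of $\epsilon$ and $R$, such that
$$\|\nabla Z\|+\gamma|Z|\le Ca\ \text{ everywhere},\qquad\operatorname{div}_\pi Z\le-a\ \text{ outside }B.\tag{6}$$
For small $\epsilon$, we also have $|Z|\le C\epsilon\le1/2$ on $\{|x|\le2R\}$.

Let $W_0=1-v\cdot Z$. From (5),
$$\mathcal A^*W_0=v\cdot(\nabla Z)v-2\big((v\cdot n)^-\big)^2\,Z\cdot\nabla U+\gamma\,v\cdot Z.\tag{7}$$
The gradient of $U$ enters the size of (7) only through $Z\cdot\nabla U$. This is where specular reflection is used.

Let $W=\chi W_0$, where $0\le\chi\le1$ is smooth, equals $1$ for $|x|\le R$, vanishes for $|x|\ge2R$, and has $|\nabla\chi|\le2/R$. Writing $f=f_t$, Lemma 7 gives
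$$\frac d{dt}\mu(Wf^2)\le\pi(\chi D)+\frac3R\,\pi(|x|>R),\qquad D=\Pi\big[f^2\mathcal A^*W_0-W_0\Gamma(f)-2W_0\mathbf 1_Bf^2\big].$$
We bound $D(x)$ for $|x|\le2R$. On $B$ we have $|\mathcal A^*W_0|\le C\epsilon\le1/2$, so $D\le-\frac12\Pi f^2$.

Outside $B$, (6) gives $Z\cdot\nabla U\ge\operatorname{div}Z+a$. Substituting this into (7) yields a function $m(v)\ge\mathcal A^*W_0$ with $|m|\le Ca$. Its average is $\Pi m=-a/d$, because $\Pi(vv^T)=\mathrm{Id}/d$ and $\Pi((v\cdot n)^-)^2=1/(2d)$. With $\sigma^2=\Pi f^2-(\Pi f)^2$, it follows that
$$\Pi(mf^2)=-\frac ad\Pi f^2+\Pi\Big[\Big(m+\frac ad\Big)\big(f^2-(\Pi f)^2\big)\Big]\le-\frac ad\Pi f^2+Ca\,\sigma\,(\Pi f^2)^{1/2}.$$
The refreshes alone give $\Pi(W_0\Gamma(f))\ge\gamma\sigma^2$. Maximising over $\sigma$, we obtain
$$D\le\Big(-\frac ad+\frac{Ca^2}\gamma\Big)\Pi f^2.\tag{8}$$

By (A3), we can choose $q$ so that $\pi(\ell\,\mathbf 1_{\ell>q\log R})\le CR^{-p-1}$ for all $R\ge2$. Where $\ell>q\log R$, we simply use $D\le\Pi(mf^2)\le C\ell$.

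Where $\ell\le q\log R$, (1) gives $a/\gamma\le C\epsilon q$. We now fix $\epsilon$ so small that (8) gives $D\le-\frac a{2d}\Pi f^2$ there. Moreover $a\ge c/R$ for $|x|\le2R$, since $\ell\ge c\log(e\langle x\rangle)$ and $\rho^{-1}\log(e\rho)$ decreases on $[1,\infty)$.

Combining these cases,
$$\frac d{dt}\mu(Wf_t^2)\le-\frac cR\,\mu(Wf_t^2)+\frac CR\,T_p(R).$$
Let $h(t)=\mu(f_t^2)$. Then $\frac12[h(t)-\pi(|x|>R)]\le\mu(Wf_t^2)\le\frac32h(t)$, so Gronwall's inequality gives $h(t+kR)\le3e^{-ck}h(t)+CT_p(R)$. Fix a large $k$, and apply Lemma 1. ∎

## 6. Convergence Rates.

**Theorem 9.** *Let $\pi$ be of algebraic type on $\mathbf R^d$, and let the Bouncy Particle sampler have a refresh rate satisfying (1). Then for every $p>0$ we have $\beta(t)\le C_pT_p(t)$, and*
$$\|P^t(z,\cdot)-\mu\|_{TV}=O(T_p(t))\qquad\text{for }\mu\text{-almost every }z.$$
*On the other hand, for every $z=(x_0,v_0)$,*
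$$\|P^t(z,\cdot)-\mu\|_{TV}\ge2\,\pi(|x|>t+|x_0|).$$

**Proof.** We have $\mathbf P_z(\tau_B>t)\le f_t(z)$. So Proposition 8 and Markov's inequality give (3), and Proposition 3 gives the upper bounds. The lower bound holds because $|X_t|\le|x_0|+t$. ∎

**Corollary 10.** *Assume (1).*

*(a) Let $\pi$ be of algebraic type, with tail index $r\in(0,\infty]$, and let $0\le q<r$. Then for almost every $z$,*
$$\limsup_{t\to\infty}\,t^a\,\|P^t(z,\cdot)-\mu\|_{\langle x\rangle^q}=\begin{cases}0,&0\le a<r-q,\\ \infty,&a>r-q.\end{cases}$$

*(b) Let $\pi$ be any positive $C^1$ semialgebraic density. Then $\pi$ is of algebraic type, and there are a rational $r>0$ and an integer $k\ge0$ such that, for almost every $z$, as $t\to\infty$,*
$$\|P^t(z,\cdot)-\mu\|_{TV}\asymp\beta(t)\asymp\pi(|x|>t)\asymp t^{-r}(\log t)^k .$$

**Proof.** (a) Put $\rho=t+|x_0|$. Since $|X_t|\le\rho$,
$$\rho^q\,\pi(|x|>\rho)\le\|P^t(z,\cdot)-\mu\|_{\langle x\rangle^q}\le\langle\rho\rangle^q\|P^t(z,\cdot)-\mu\|_{TV}+\pi(\langle x\rangle^q\mathbf 1_{|x|>\rho}).$$
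For rational $b\in(q,r)$ we have $T_b(t)=O(t^{-b})$, so the right side is $O(t^{q-b})$. If the left side were $O(t^{-a})$ with $a>r-q$, then $\pi$ would have a finite moment of order greater than $r$, which is impossible.

(b) Conditions (A1) and (A2) hold with $I=\emptyset$, $F_1=\pi$ and $\varphi_1(u)=-u$. By [10], or [9, Theorem 1.3], the function $t\mapsto\pi(|x|>t)$ is a polynomial in globally subanalytic functions and their logarithms. Puiseux expansion shows that it is asymptotic to $ct^{-r}(\log t)^k$, with $r$ rational and $k\ge0$. It tends to zero, so $r>0$, and (A3) follows. For $p>r$,
$$T_p(t)=pt^{-p}\int_0^ts^{p-1}\pi(\langle x\rangle>s)\,ds\asymp\pi(|x|>t).$$
Now apply Theorem 9, integrating its lower bound over $z$ to treat $\beta$. ∎

**Remark.** We do not know whether the null set of starting points can be removed. Also, as in [22], time here means process time. The mean number of events per unit time in stationarity is finite exactly when $\pi(|\nabla U|)<\infty$.

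## 7. Comparison with Other Velocity Jumps.

The Zig-Zag process has velocities in $\{-1,1\}^d$, and flips $v_i$ at rate $(v_i\partial_iU)^+$. The *reversal sampler* is the Bouncy Particle sampler with $v^*$ replaced by $-v$, as in the generator displayed in [22, Section 5]. On a spherically symmetric target, reversal and reflection give the same law for $|X_t|$.

Neither process satisfies Theorem 9. The mechanism is diffusive motion along a narrow ridge, which was studied for Zig-Zag on anisotropic Gaussians in [4].

**Theorem 11.** *Let $r\ge1$ be an integer. On $\mathbf R^2$, put $u=x_1+x_2$ and $w=x_1-x_2$, and let*
$$\pi(x)\propto(1+u^2)^{-1}\exp\big(-(1+u^2)^{r-1}w^2/2\big).$$
*Then $\pi$ is of algebraic type, $\pi(|\nabla U|)<\infty$, and the Bouncy Particle sampler with (1) has $\beta(t)\asymp t^{-r}$. For the Zig-Zag process and the reversal sampler, with any continuous refresh rate $\gamma\ge0$, we have $t^a\beta(t)\to\infty$ for every $a>r/(r+1)$.*

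**Proof.** Under $\pi$, the variable $u$ has density proportional to $\langle u\rangle^{-r-1}$, and $\zeta=\langle u\rangle^{r-1}w$ is an independent standard normal. Also
$$\partial_wU=\langle u\rangle^{r-1}\zeta,\qquad\partial_uU=(2+(r-1)\zeta^2)\,u/\langle u\rangle^2.\tag{9}$$
The first three claims follow from this and Theorem 9.

For the other samplers, let $\phi(x)=\phi_0(u/R)$, where $\phi_0$ increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Lemma 7 applies to $f_t=P^t\phi-\phi$ with $g=v\cdot\nabla\phi$. If $W$ depends only on $x$, then $\mathcal A^*W=-v\cdot\nabla W$. Letting such cutoffs increase to $1$ gives
$$\mu(f_t^2)\le\int_0^t\mu\big(2f_sg-\Gamma(f_s)\big)\,ds .$$

Write $g=\sum_ig_i$, with one term for each type of non-refresh jump, and let $b_i^+$ be the rate of that jump. For Zig-Zag, $g_i=v_i\partial_i\phi$ and $b_i=v_i\partial_iU$. For reversal, $g_1=g$ and $b_1=v\cdot\nabla U$. Jump $i$ changes the signs of $g_i$ and $b_i$. If it changes $f_s$ by $D_i$, then $|D_i|\le2$, and by symmetry
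$$\mu\big(2f_sg-\Gamma(f_s)\big)\le\sum_i\mu\big(|g_iD_i|-\tfrac12|b_i|D_i^2\big)\le\frac CR\sum_i\mu\Big(\mathbf 1_{R\le u\le2R}\min\Big\{1,\frac1{R|b_i|}\Big\}\Big).$$

Condition on $u\in[R,2R]$. For Zig-Zag, (9) gives $R|b_i|\ge\frac12R^r|\zeta|$ whenever $CR^{-r}\le|\zeta|\le cR^r$, and this condition fails with probability $O(R^{-r})$. For reversal, $R|b_1|\ge R^r|\zeta\cos\vartheta|$, where $\vartheta$ is an independent uniform angle. Fix $\kappa\in(0,1)$ and use $\min\{1,1/y\}\le y^{-\kappa}$. In both cases we obtain $\mu(f_t^2)\le Ct\,R^{-1-r\kappa}R^{-r}$.

Let $A=\{u\ge2R\}$, so that $\mu(A)\asymp R^{-r}$. Since $\mu(\phi)\le1/2$,
$$\beta(t)\ge\int_A\big(P^t\phi-\mu(\phi)\big)\,d\mu\ge\tfrac12\mu(A)-\big(\mu(A)\,\mu(f_t^2)\big)^{1/2}.$$
This is at least $\mu(A)/4$ when $t=cR^{1+r\kappa}$ with $c$ small. Hence $\beta(t)\ge ct^{-r/(1+r\kappa)}$ for large $t$, and $\kappa$ may be taken arbitrarily close to $1$. ∎

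## 8. Construction of the Dilation Field.

It remains to prove Theorem 4. We use two published results.

*Preparation theorem* ([16], as stated in [9, Theorem 2.4]). Let finitely many globally subanalytic functions $g(x,t)$ on $\mathbf R^n\times\mathbf R$ be given. Up to a null set, the space can be partitioned into finitely many subanalytic pieces. On each piece there is a function $\theta(x)\ne t$ such that every $g$ has the form
$$g=a(x)\,|t-\theta(x)|^q\,u(m_1,\dots,m_k),\qquad m_j=a_j(x)\,|t-\theta(x)|^{q_j}.\tag{10}$$
Here $\theta,a,a_j$ are analytic and globally subanalytic, the exponents are rational, and the $m_j$ are bounded. The function $u$ is analytic and non-zero on the closure of the range of $(m_1,\dots,m_k)$.

*Finiteness principle* ([14, Theorem 1.1]). Assign a non-empty compact convex subset of $\mathbf R^d$ to each point of a metric space. Suppose that every set of at most $2^d$ points admits an $L$-Lipschitz selection. Then the whole space admits a $C_dL$-Lipschitz selection.

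The preparation theorem will give a discontinuous field with property (a). The finiteness principle will give ellipsoids which measure how much freedom we have to alter that field. We then smooth each component of the field at the scale of the corresponding axis.

For a finite family $\mathcal G$ of positive tame functions, not necessarily continuous, and a vector $y$ at a point $x$ where they are differentiable, put
$$|y|_{\mathcal G}=\max_{g\in\mathcal G}|y\cdot\nabla\log g(x)|,\qquad[y]_{\mathcal G}=\max_{g\in\mathcal G}|y\cdot\nabla\log g(x)-\log g(x)|.$$
On a product of copies of $\mathbf R^d$, tameness refers to the $\xi$-coordinates of all the factors.

**Lemma 12.** *Let $\mathcal G$ be such a family on $\mathbf R^n\times\mathbf R^{n'}$.*

*(i) There is a measurable vector field $y$ with $[y]_{\mathcal G}\le C$ almost everywhere.*

*(ii) There is such a family $\mathcal G'$ on $\mathbf R^n$ with the following property. At almost every point of $\mathbf R^n\times\mathbf R^{n'}$, each $y\in\mathbf R^n$ has an extension $(y,y')$ with $|(y,y')|_{\mathcal G}\le C|y|_{\mathcal G'}$.*

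**Proof.** Both claims are invariant under the change of variables $x\mapsto\xi$. We may therefore assume that the functions are globally subanalytic, extending them by $1$ where undefined.

Take $n'=1$ and apply (10). Let $\mathcal G'$ consist of all the functions $|a|$ and $|a_j|$, each redefined as $1$ where it is zero or undefined. Off a null set, each $a_j$ is locally zero or locally non-zero, and in the former case we can ignore $m_j$.

For (ii), choose $y'$ so that the derivative of $\log|t-\theta|$ along $(y,y')$ is zero. Each $\log|m_j|$ then has derivative at most $|y|_{\mathcal G'}$ in absolute value. Since the $m_j$ are bounded, the derivatives of $m_j$, of $\log|u|$, and hence of $\log g$, are $O(|y|_{\mathcal G'})$. Induction on $n'$ proves (ii).

For (i), choose $y'$ so that the derivative of $\log|t-\theta|$ equals $\log|t-\theta|$. The derivative of $\log|m_j|$ is then $\log|m_j|+O([y]_{\mathcal G'})$, and the same holds for the leading factor in (10). Both $m_j$ and $m_j\log|m_j|$ are bounded, so $\log|u|$ has derivative $O(1+[y]_{\mathcal G'})$. As $\log|u|$ is itself bounded, we get $[(y,y')]_{\mathcal G}\le C(1+[y]_{\mathcal G'})$. Now use induction on the total dimension, starting from dimension zero. ∎

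**Lemma 13.** *Let $\mathcal F$ be as in Theorem 4 and contain (4). There are a smooth field $M$ of symmetric positive definite matrices, and a finite family $\mathcal F'\supseteq\mathcal F$ of positive tame functions, such that:*

*(M1) $M$ is Lipschitz on $\mathbf R^d$;*

*(M2) $|M\nabla\log F|\le C$ for all $F\in\mathcal F$;*

*(M3) at almost every $x$, $|M(x)^{-1}y|\le C|y|_{\mathcal F'}$ for all $y$;*

*(M4) $\|\log M\|\le C\ell$.*

**Proof.** Let $\mathbb B$ be the closed unit ball. Let $\mathcal V$ be the set of 1-Lipschitz vector fields $X$ with $|X|_{\mathcal F}\le1$ everywhere, and put $E(x)=\{X(x):X\in\mathcal V\}$. This set is convex and symmetric, and is 1-Lipschitz in $x$ for the Hausdorff distance. By (4) and the Arzelà–Ascoli theorem it is compact, and it lies in $C\langle x\rangle\mathbb B$. By (2), the bump fields $x'\mapsto(\rho-|x'-x|)^+e$ with $|e|\le1$ belong to $\mathcal V$ when $\rho=N(x)^{-C}$. Hence
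$$N^{-C}\mathbb B\subseteq E\subseteq N^C\mathbb B.\tag{11}$$

*Step 1: $E$ is large.* For two points $x,x'$, put $h=x'-x$. Let $\Delta_i(x,x')=|h_i|$ for $i\notin I$, and $\Delta_i=\tanh(|h_i|/2)=|\xi_i'-\xi_i|/(\xi_i'+\xi_i)$ for $i\in I$, with $\Delta_i=1$ if $h_i=0$. These functions are tame, and for $h_i\neq0$,
$$(y,y')\cdot\nabla\log\Delta_i=\begin{cases}(y_i'-y_i)/h_i,&i\notin I,\\ (y_i'-y_i)/\sinh h_i,&i\in I.\end{cases}\tag{12}$$
Apply Lemma 12(ii) to the functions $F(x^j)$, $F\in\mathcal F$, and $\Delta_i(x^j,x^k)$, $j\neq k$, of the points $x^0,\dots,x^{2^d}$, with $x^0$ as the first factor. Let $\mathcal F'$ be the resulting family together with $\mathcal F$.

For almost every $x^0$, the following then holds for almost all $x^1,\dots,x^{2^d}$. Given $y^0$ at $x^0$ with $|y^0|_{\mathcal F'}\le1$, there are vectors $y^j$ at $x^j$ with
$$|y^j|_{\mathcal F}\le C,\qquad|y^j-y^k|\le C|x^j-x^k|.$$
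The second bound comes from (12), except when $i\in I$ and $|h_i|\ge1$. In that case it follows from $|y_i^j|\le C$, which holds by (4).

These conditions are closed and keep the $y^j$ locally bounded, so they can be met for *all* $x^1,\dots,x^{2^d}$. Apply the finiteness principle, assigning $\{y^0\}$ to $x^0$ and $\{y:|y|_{\mathcal F}\le C\}$ to every other point. It gives
$$\{y:|y|_{\mathcal F'}\le1\}\subseteq C\,E(x)\qquad\text{for almost every }x.\tag{13}$$

*Step 2: replacing $E$ by an ellipsoid.* We use a matrix analogue of the Steiner point. Let $D$ be a symmetric compact convex set with support function $h_D$, and let $G$ be a standard normal vector. Integrating by parts,
$$H(D):=\mathbf E\big[h_D(G)(GG^T-\mathrm{Id})\big]=\mathbf E\big[\nabla h_D(G)\,G^T\big]=\mathbf E\big[\nabla^2h_D(G)\big],$$
where the last expression is the integral of the Gaussian density against the measure $\nabla^2h_D$. The first expression shows that $H$ is Lipschitz for the Hausdorff distance. The second shows that $H(D)\mathbb B\subseteq D$, since $\nabla h_D\in D$. The third shows that $H(D)$ is positive semidefinite.

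Define
$$b_j=\max_{\dim L=j}\ \min_{e\in L,\,|e|=1}h_E(e),\qquad D_j=E\cap b_j\mathbb B,\qquad M=\sum_{j=1}^dH(D_j).$$
Each $b_j$ is 1-Lipschitz in $x$, and shrinking vectors towards $0$ shows that $D_j$ is 3-Lipschitz. So (M1) holds, and $M\mathbb B\subseteq dE$.

By John's theorem, $A\mathbb B\subseteq E\subseteq\sqrt d\,A\mathbb B$ for some positive definite $A$, with eigenvalues $a_1\ge\dots\ge a_d$. The min-max principle gives $a_j\le b_j\le\sqrt d\,a_j$. Let $e$ be a unit vector in the span of the top $j$ eigenvectors of $A$, so that $\pm a_je\in D_j$. For $w\perp e$ with $|w|\le1$, the convex function $t\mapsto h_{D_j}(w+te)$ is at least $a_j|t|$, and is at most $\sqrt d\,a_j$ at $t=0$. Its slope therefore increases by at least $a_j$ over $|t|\le2\sqrt d$. Integrating over $w$ gives $e\cdot H(D_j)e\ge ca_j$.

Thus the $j$th largest eigenvalue of $M$ is at least $ca_j$, and $\det(A^{-1}M)\ge c$. Since also $\|A^{-1}M\|\le C$, we get $\|M^{-1}A\|\le C$. Therefore
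$$cE\subseteq M\mathbb B\subseteq CE .$$
Now (M2) follows from the definition of $E$, (M3) from (13), and (M4) from (11).

Finally, mollify $M$ using a partition of unity, changing it at each point by less than half of its smallest eigenvalue and keeping it Lipschitz. This makes $M$ smooth and preserves (M1)–(M4). ∎

From now on, $\delta_1\ge\dots\ge\delta_d$ denote the eigenvalues of $M(x)$, with orthonormal eigenvectors $e_1,\dots,e_d$.

**Lemma 14.** *If $K$ is large enough, then $\operatorname{vol}S(x)\ge c\det M(x)$ for all $x$.*

**Proof.** Let $L$ be a common constant for (M1) and (M2). For $j=d,\dots,1$, we construct a set $S_j\subseteq x+C_j\delta_j\mathbb B$ on which each $\log F$ is within $C_j$ of $\log F(x)$, and with
$$\operatorname{vol}S_j\ge c_j\,\delta_j^{\,j}\prod_{i>j}\delta_i .$$
The case $j=1$ proves the lemma. For $S_d$, take the ball of radius $\delta_d/(2L)$ about $x$, on which $|\nabla\log F|\le2L/\delta_d$.

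Given $S_{j+1}$, consider vectors $w\in\operatorname{span}(e_1,\dots,e_j)$ with $|w|\le\delta_j/(10L)$. The field $X_w=M(\cdot)M(x)^{-1}w$ is linear in $w$, equals $w$ at $x$, and has Lipschitz constant at most $L|w|/\delta_j\le1/10$. Its time-one flow $\Phi_w$ is 2-bi-Lipschitz, and by (M2) it changes each $\log F$ by at most $1$.

The trajectory $x_w(t)$ from $x$ stays within $2|w|$ of $x$ for $t\le1$. Hence $\omega=x_w-x_{w'}$ satisfies
$$|\dot\omega-(w-w')|\le\tfrac15|w-w'|+\tfrac1{10}|\omega| ,$$
which implies $|\Phi_w(x)-\Phi_{w'}(x)|\ge|w-w'|/2$.

Take a maximal $9C_{j+1}\delta_{j+1}$-separated set of such vectors $w$. It has at least $c(\delta_j/\delta_{j+1})^j$ elements. The corresponding sets $\Phi_w(S_{j+1})$ are disjoint, and each has volume at least $2^{-d}\operatorname{vol}S_{j+1}$. Their union is the required $S_j$. ∎

**Proof of Theorem 4.** By Lemma 12(i), there is a measurable field $Y^0$ with $[Y^0]_{\mathcal F'}\le C$ almost everywhere. By (4), it is locally essentially bounded.

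*Step 1: comparing $Y^0$ at two points.* Apply Lemma 12(i) on $\mathbf R^d\times\mathbf R^d$, to the functions $F(x)$ and $F(x')$ for $F\in\mathcal F'$ together with the $\Delta_i$. For almost every $(x,x')$, this gives vectors $y,y'$ with $|y-Y^0(x)|_{\mathcal F'}\le C$ at $x$ and $|y'-Y^0(x')|_{\mathcal F'}\le C$ at $x'$.

By (12), these vectors also satisfy $y_i'-y_i=h_i\log|h_i|+O(|h_i|)$ whenever $i\notin I$ or $|h_i|\le1$. For $i\in I$, (4) gives $y_i'-y_i=h_i+O(1)$ as well. Let $\Lambda_\rho$ be the diagonal matrix with entries $\log\rho$ for $i\notin I$, and $\log\min\{\rho,1\}$ for $i\in I$. Since $s\log(\rho/s)\le\rho$ for $0<s\le\rho$, we have $y'-y=\Lambda_\rho h+O(\rho)$ whenever $|h|\le\rho$.

By (M1), $|M(x')e_k|\le\delta_k+C\rho$. So (M3) shows that for almost every $x$, all $\rho>0$, and almost all $|h|\le\rho$,
$$e_k\cdot\big(Y^0(x+h)-Y^0(x)-\Lambda_\rho h\big)=O(\rho+\delta_k).\tag{14}$$

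*Step 2: smoothing.* Let $\psi$ be a smooth even probability density supported in $\mathbb B$, and put
$$\bar Y(\rho,x)=\int Y^0(x+h)\,\rho^{-d}\psi(h/\rho)\,dh .$$
This is smooth on $(0,\infty)\times\mathbf R^d$. Define
$$Y(x)=\sum_{k=1}^d\big(e_k\cdot\bar Y(\delta_k,x)\big)\,e_k .$$

Now fix $x$, freeze the basis $(e_k)$ at $x$, and write $\bar Y_k=e_k\cdot\bar Y$. For every $x'$ we then have
$$Y(x')=\sum_k\bar Y_k\big(M(x'),x'\big)\,e_k,\tag{15}$$
where the matrix is substituted for $\rho$ by functional calculus. In particular, $Y$ is well defined and smooth.

Suppose (14) holds at $x$. Convolution with an even probability density reproduces affine functions, and the first derivatives of our kernel have $L^1$ norm $O(1/\rho)$. Therefore, at $(\rho,x)$,
$$\bar Y_k=e_k\cdot Y^0(x)+O(\rho+\delta_k),\quad\partial_\rho\bar Y_k=O\Big(1+\frac{\delta_k}\rho\Big),\quad\nabla_x\bar Y_k=\Lambda_\rho e_k+O\Big(1+\frac{\delta_k}\rho\Big).\tag{16}$$
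The first estimate, at $\rho=\delta_k$, gives $|M^{-1}(Y-Y^0)|\le C$. Together with (M2), this proves (a) almost everywhere, and hence everywhere by continuity.

*Step 3: the gradient.* Differentiate (15) in a unit direction $w$, using the Daleckii–Krein formula for functions of a symmetric matrix [2, Theorem V.3.3]. This gives
$$e_j\cdot\partial_wY(x)=w\cdot\nabla_x\bar Y_j(\delta_j,x)+\sum_k\frac{\bar Y_k(\delta_j,x)-\bar Y_k(\delta_k,x)}{\delta_j-\delta_k}\;e_j\cdot(\partial_wM)e_k ,$$
where the quotient means $\partial_\rho\bar Y_k$ if $\delta_j=\delta_k$.

Each quotient is bounded: use the second estimate in (16) if $\delta_j\ge\delta_k/2$, and the first otherwise. By (M1), the sum is therefore $O(1)$.

The remaining term is $w\cdot\Lambda_{\delta_j}e_j+O(1)$. For $i\in I$, (M2) with $F=e^{x_i}$ shows that the $i$th coordinate of $e_j$ is $O(1/\delta_j)$. Hence $\Lambda_{\delta_j}e_j=(\log\delta_j)e_j+O(1)$. We conclude that
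$$\nabla Y=\log M+O(1),$$
first almost everywhere and then everywhere by continuity. Now (b) follows from (M4). Taking traces gives $\operatorname{div}Y=\log\det M+O(1)$, so (c) follows from Lemma 14. ∎
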